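# On the Relationship Between Activation Functions and Bit-Flip Resilience of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether bit flips in different layers of a Graph Neural Network (GNN) can cooperate to destroy its expressivity. The answer depends on the activation function. For a randomly initialized Graph Isomorphism Network of width $m$ with $b=\Theta(\log m)$ bits per parameter, the cheapest attack takes $\Theta(m)$ flips with ReLU, $\Theta(m\log b)$ with SiLU and $\Theta(mb)$ with Sigmoid. The weakness of SiLU is due to cooperation, since attacks on a single layer need $\Theta(mb)$ flips. Clipping SiLU at a level that the intact network never reaches removes this weakness. At higher precision Sigmoid is affected too, and its resilience is $\Theta(m\min\{b,\log m+b/\log m\})$. Our attacks make the network ignore all node labels. Our lower bounds preserve Weisfeiler-Leman expressivity on bounded-degree graphs of every size, against an attacker who knows all parameters.

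## 1 INTRODUCTION

Message-passing GNNs distinguish at most the graphs that the Weisfeiler-Leman (WL) algorithm distinguishes, and the Graph Isomorphism Network (GIN) attains this limit (Xu et al., 2019). A bit-flip attack (BFA) can take this property away by corrupting the stored parameters.

Kummer et al. (2025) bound the cost of doing so. For fixed input dimension, width $m$ and bit width $b$, erasing first-layer weights costs $O(mb)$ flips. With ReLU, $O(m)$ sign flips suffice. On this basis and from experiments, they suggest SiLU as a resilient replacement for ReLU.

Their attacks each modify one weight matrix. An attacker could also alter one layer to make flips in the next more useful. *Can flips in different layers cooperate in this way, and how much of the apparent factor $b$ between the activations then remains?*

**Related Work.** The closest work is that of Kummer et al. (2024, 2025), which gives attacks and upper bounds. We know of no matching lower bounds. Certificates against weight errors have been obtained from Lipschitz estimates (El Mhamdi et al., 2017) and by verifying individual networks (Weng et al., 2020). Our ReLU bound is of the first kind. The other bounds need a different method, because their budgets allow large changes to every neuron. Hong et al. (2019) found experimentally that limiting activation magnitudes mitigates floating-point faults. Amir et al. (2023), Bravo et al. (2024) and Kojelis and Lutz (2026) study expressivity with analytic activations in the absence of faults.

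We borrow several ideas. The pairing of a counting bound with a shared lookup table goes back to Shannon (1949) and Lupanov (1958). We use the greedy unit-fraction expansion of Fibonacci and Sylvester (1880). Like Kidger and Lyons (2020), we exploit the quadratic behavior of an activation at a stationary point. Pensia et al. (2020) program random networks through subset sums, using pruning.

**Contribution.** We determine the cost of the best attack for the three activations tested by Kummer et al. (2025). For $b=\Theta(\log m)$:

| Activation | Previous bound | Best attack on one layer | Best attack |
|---|---|---|---|
| ReLU | $O(m)$ | $\Theta(m)$ | $\Theta(m)$ |
| SiLU | $O(mb)$ | $\Theta(mb)$ | $\Theta(m\log b)$ |
| Sigmoid | $O(mb)$ | $\Theta(mb)$ | $\Theta(mb)$ |

For Sigmoid we also settle all larger $b\le\sqrt m$, where $O(mb)$ ceases to be tight.

### 1.1 Preliminaries

Fix $g\ge2$ and $\Delta\ge1$. Let $D$ be the set of all graphs with maximum degree at most $\Delta$ and one-hot encoded node labels from $\{1,\dots,g\}$. WL starts from the labels. In each round it recolors every node by the pair consisting of its color and the multiset of its neighbors' colors.

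**Quantized Networks.** Our GIN has $k$ rounds of the form
$$h_v\leftarrow \mathrm{MLP}\Big(\tfrac32h_v+\sum_{u\in N(v)}h_u\Big).$$
Its readout is the exact sum of the final node embeddings. Each MLP has $l\ge2$ layers of width $m$, giving $L=kl$ layers in total, and we assume $L\ge3$.

Layer $i$ computes $z\mapsto[\sigma(\lambda_iW^iz+\beta^i)]$. Here $\lambda_1=1$, $\lambda_i=m^{-1/2}$ for $i\ge2$, and $[\cdot]$ rounds to the nearest multiple of $2^{-b}$, without overflow. The activation $\sigma$ is ReLU, Sigmoid $1/(1+e^{-x})$, or SiLU $x/(1+e^{-x})$.

Every weight and bias is stored in sign-magnitude form,
$$(-1)^{\omega_0}\sum_{j=1}^{b-1}\omega_j2^{1-j}\in(-2,2).$$
We call $j$ the *position* of the bit $\omega_j$. In a *random GIN*, all bits are independent and uniform. This is a quantized uniform variance-scaling initialization. An *attack* is a set of these bits to be flipped.

Throughout, $m\to\infty$ and $\sqrt{\log m}\le b\le\sqrt m$, with logarithms to base 2. Constants may depend on $g,\Delta,k,l$. "With high probability" (w.h.p.) means with probability tending to 1.

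**Matrix Form.** The output of layer $i$ depends only on a node's WL color in round $\lceil i/l\rceil$, and there are $O(1)$ such colors. Let $H^i$ have one row per neuron and one column per color. Then $H^0=I_g$ and
$$X^i=H^{i-1}A^i,\qquad P^i=\lambda_iW^iX^i+\beta^i\mathbf 1,\qquad H^i=[\sigma(P^i)],\tag{1}$$
where $\mathbf 1$ is the all-ones row vector.

Inside an MLP, $A^i=I$. At the start of an MLP, the column of $A^i$ for the color $(c,\mathcal C)$ is $\frac32e_c+\sum_{c'\in\mathcal C}e_{c'}$. In both cases, any two columns have distance at least $1/2$.

For a matrix $Y$, we write $Y_r$ for row $r$ and $\operatorname{smin}Y$ for the least singular value, and we put $\|Y\|=m^{-1/2}\|Y\|_F$.

## 2 BIT FLIPS ACROSS LAYERS

**Definition 1 (Resilience).** The *resilience* $R$ is the least size of an attack after which two graphs of $D$ that are distinguished by $k$ rounds of WL receive the same readout.

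Our bounds concern two extreme outcomes. The lower bounds keep $H^L$ at full column rank, which preserves both node-level and graph-level expressivity on every subset of $D$. The attacks make the network *label-blind*: its final embeddings no longer depend on the labels, so all labelings of any one graph collide.

**Theorem 1 (Resilience of a random GIN).** *W.h.p. the following hold.*

*(a) For ReLU, $R=\Theta(m)$.*

*(b) For Sigmoid, $R=\Theta\big(m\min\{b,\ \log m+b/\log m\}\big)$.*

*(c) For SiLU, $R=O\big(m(\log\log m+b/\log m)\big)$ and*
$$R=\Omega\big(m(\log\log m+\min\{b/\log m,\ b^{2/(L-1)}\})\big).$$

*All upper bounds are attained by attacks that make the network label-blind. In (a) and (b) they hold for every choice of parameters.*

The bounds in (c) match whenever $b^{L-3}\le(\log m)^{L-1}$. By the last sentence of the theorem, no training method can make a ReLU or Sigmoid network of this architecture more resilient than a random one by more than a constant factor.

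**Corollary 1 (Three orders of resilience).** *If $b=O(\log m)$, then w.h.p. $R$ is $\Theta(m)$ for ReLU, $\Theta(m\log b)$ for SiLU and $\Theta(mb)$ for Sigmoid.*

### 2.1 Upper Bounds

A flip in $W^{i+1}$ adds a multiple of one neuron's output to another neuron's input. An attacker who has prepared many different outputs can choose among them, and thereby gain many bits of precision per flip.

Let $q$ be the number of colors after one round, so the rows of $H^1$ and $H^2$ lie in $\mathbb R^q$. Put
$$t=\Big\lfloor\frac{\log m}{40q}\Big\rfloor,\qquad \eta=2^{-t},\qquad \mathcal N=\eta^2\mathbb Z^q\cap[-1,1]^q,\qquad T=\lceil m^{1/10}\rceil.$$

**Definition 2 (Lookup table).** A *layout* in layer $i\in\{1,2\}$ splits a fixed set of $dT$ neurons uniformly at random into groups of size $d=O(1)$. It gives each group an independent uniform index $y\in\mathcal N$. The layout holds a *table of scale* $\mu\in(0,1]$ if, for some common scalar $\zeta$, every group satisfies
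$$\Big\|m^{-1/2}\sum_{a\in\text{group}}H^i_a-\zeta\mathbf 1-\mu y\Big\|_\infty\le\mu\eta^2.$$

**Lemma 1 (Table lookup).** *For any initial $W^{i+1}$, the following holds w.h.p. over the layout. Suppose an attack has produced a table of scale $\mu$ without touching the table's columns of $W^{i+1}$. Suppose also that each row of $m^{-1/2}W^{i+1}H^i$ is within $\mu/2$ of a multiple of $\mathbf 1$ in the maximum norm. Then $O(m(1+b/\log m))$ further flips make the network label-blind.*

For Sigmoid, reaching this situation costs $O(\log m)$ flips per neuron. SiLU is unbounded, so the attacker can also build a few very large outputs, with heights proportional to $1,\frac12,\frac13,\dots$. Greedy cancellation with these converges doubly exponentially.

**Lemma 2 (Greedy cancellation).** *Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Let $Z$ be a random variable, possibly dependent on them, with $\Pr(|Z|>x)\le2e^{-cx^2}$ for a constant $c>0$. Then there is a random integer $n_1$ with $\mathbb En_1^{10}=O(1)$ such that, for every $N\ge n_1$, some $J\subseteq\{1,\dots,N\}$ satisfies*
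$$|J|\le n_1+O(\log\log N),\qquad\Big|Z+\sum_{n\in J}\xi_n/n\Big|\le 2/N.$$

### 2.2 Lower Bounds

In this subsection $\sigma$ is Sigmoid or SiLU. Flipping a *fixed* set of bits turns a random GIN into another random GIN. We therefore first bound the probability that a random neuron nearly satisfies a given linear relation.

**Lemma 3 (One random neuron).** *There are constants $C_0\ge2$ and $\delta_*>0$ with the following property. Let $2^{-b}\le\delta\le\delta_*$, let $X$ have $O(1)$ columns with pairwise distances at least $\delta$, and let $\alpha$ be a unit vector. For random parameters $w,\beta$ and $p=w^\top X+\beta\mathbf 1$,*
$$\Pr\big(\|p\|_\infty\le\ln(1/\delta)\text{ and }|\langle\sigma(p),\alpha\rangle|\le5\delta^{C_0}\big)=O(\delta).$$

A union bound over all attacks yields at best order $mb/\log m$. To go further, we count only the flips that matter at a given precision.

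**Definition 3 (Core of an attack).** The *effect* of a flip at position $j$ is $2^{-j}\lambda_i\|X^i_a\|_\infty$ if the flip lies in $W^i_{ra}$, and $2^{-j}$ if it lies in a bias. Here $X^i$ is computed in the attacked network. An *$s$-core* of an attack $F$ is a subset of $F$ containing all its flips of effect greater than $2^{-s/3}$.

**Proposition 1 (Sufficient condition for resilience).** *There are constants $\gamma,s_0>0$ with the following property. Let $s\in[s_0,b]$ be an integer, and let $\mathcal M$ be a fixed family of at most $2^{\gamma sm}$ sets of bits. With probability $1-O(2^{-m})$, the matrix $H^L$ has full column rank after every attack $F$ such that*

1. *$|F|\le sm$,*
2. *$\|P^i\|\le\gamma s$ for all $i$ in the attacked network, and*
3. *$F$ has an $s$-core in $\mathcal M$.*

For Sigmoid, two fixed choices of $s$ suffice. For SiLU, we also use $\Theta(\log\log m)$ scales and show that a small attack has a short description at one of them.

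### 2.3 Special Cases

**Attacks on One Layer.** The SiLU attack cannot be imitated within a single layer.

**Corollary 2 (Cooperation is necessary).** *For SiLU and $b=\Theta(\log m)$, w.h.p. the smallest successful attack confined to the weights and biases of one layer has $\Theta(mb)$ flips.*

**Clipped Activations.** The attack also depends on the very large outputs.

**Corollary 3 (Clipping restores resilience).** *Let $b=\Theta(\log m)$ and replace SiLU by $\min\{\mathrm{SiLU},b\}$. W.h.p. this changes no embedding of the unattacked random GIN, and $R=\Theta(mb)$.*

**Implications for Practitioners.** Testing one layer at a time can overestimate resilience by a factor of order $b/\log b$. Where SiLU replaces ReLU to protect expressivity, our results suggest capping its output. These conclusions are asymptotic. The constants grow quickly with the number of WL colors, and we report no experiments.

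## 3 CONCLUSION

Flips in different layers do cooperate. For SiLU at logarithmic precision, cooperation reduces the cost per neuron from order $b$ to order $\log b$, and no further. Sigmoid retains the full factor $b$ over ReLU exactly as long as $b=O(\log m)$.

Our SiLU bounds do not match when $b^{L-3}\gg(\log m)^{L-1}$. The SiLU attack also requires the stationary point of SiLU to lie within the bias range. All results concern fixed-point parameters and fixed input dimension. The lower bounds certify distinguishability, which does not imply predictive accuracy.

## A PROOFS

**Basic Estimates.** All activations considered are 2-Lipschitz and satisfy $|\sigma(x)|\le1+|x|$. A flip at position $j$ changes a parameter by at most $2^{2-j}$.

An $m\times m$ matrix with independent, bounded, centered entries has operator norm $O(\sqrt m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). Let $\mathcal E$ be the event that this holds for all unattacked $W^i$ with $i\ge2$. An attack with at most $Km$ flips changes $\lambda_iW^i$, $i\ge2$, by at most $4\sqrt K$ in Frobenius norm. On $\mathcal E$ and for $K\ge1$, induction in (1) therefore gives
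$$\|X^i\|,\|P^i\|=O(K^{(L-1)/2}),\qquad\text{and }\ \|P^i\|=O(\sqrt K)\text{ for Sigmoid.}\tag{2}$$

Next, let $w$ be a vector of random parameters, $z$ a unit vector, $x\in\mathbb R$ and $\delta\ge2^{-b}$. Then
$$\Pr(|\langle w,z\rangle-x|\le\delta)\le9\delta.\tag{3}$$
To see this, condition on the signs and absorb them into $z$. Add to the magnitudes an independent vector $e$ with independent entries uniform on $[0,2^{2-b})$. The sum is uniform on a cube of side 2. Hyperplane sections of a unit cube have volume at most $\sqrt2$ (Ball, 1986), so the projection of the sum on $z$ has density at most 1. By Chebyshev's inequality, $\langle e,z\rangle$ is within $2\delta$ of its mean with probability at least $2/3$. Hence two thirds of the probability in (3) is at most $6\delta$.

**Proof of Lemma 1.** Fix a row $r$ and a position $j\ge1$. For at least $dT/2$ table neurons $a$, flipping position $j$ moves $W^{i+1}_{ra}$ in the same direction $\xi_{rj}\in\{\pm1\}$. At least $dT/4$ of these neurons remain available while the first $\lfloor T/4\rfloor$ groups are drawn.

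Conditionally on its predecessors, each of these groups therefore consists of such neurons and has a prescribed index $y$ with probability at least $4^{-d}/|\mathcal N|=\Omega(m^{-1/20})$. A suitable group exists except with probability $\exp(-\Omega(m^{1/20}))$. W.h.p. one exists for all $r,j,y$.

Fix $r$ and positions $1=j_1<\dots<j_n=b-1$ with gaps at most $t$, where $n=O(1+b/\log m)$. Start with a remainder $z\in[-1,1]^q$ and visit the positions in order. On reaching position $j$, the remainder has maximum norm at most $2^{1-j}$.

Choose $y\in\mathcal N$ within $\eta^2$ of $\xi_{rj}2^{j-1}$ times the remainder, and flip position $j$ for a suitable group. Row $r$ of $m^{-1/2}W^{i+1}H^i$ changes by
$$\xi_{rj}2^{1-j}(\zeta\mathbf 1+\mu y'),\qquad\|y'-y\|_\infty\le\eta^2.$$
Subtract $\xi_{rj}2^{1-j}y'$ from the remainder. Its norm is now at most $2\eta^22^{1-j}\le2^{1-j-t}$, which maintains the invariant. In total the row changes by $\zeta_r\mathbf 1+\mu z+O(\mu\eta^22^{-b})$, where $\zeta_r$ does not depend on $z$.

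We choose $z$ to cancel the row's deviation from a constant vector, and add any $x\mathbf 1$ with $0\le x\le2^{-b}$. This makes the row $\tau\mathbf 1+O(\mu\eta^22^{-b})$ for any desired $\tau$ in an interval of length $\mu2^{-b}$. The pre-activation of a node is then
$$\beta^{i+1}_r+\theta\tau+O(\mu\eta^22^{-b}),$$
where $\theta$ is the relevant column sum of $A^{i+1}$. Either $\theta=1$ for all nodes, or $\theta$ is the node's degree plus $3/2$.

Since $\sigma$ is Lipschitz with at most two monotone pieces, the $O(1)$ functions $\tau\mapsto[\sigma(\beta^{i+1}_r+\theta\tau)]$ have $O(1)$ jumps in this interval. Choose $\tau$ at distance $\Omega(\mu2^{-b})$ from all jumps and both endpoints. As $\eta\to0$, the error term does not affect the rounded output.

After treating every row, the output of layer $i+1$ depends only on the degree. All later layers are therefore label-blind. ∎

**Proof of Lemma 2.** Let $n_0\ge100$ be minimal such that, for all $n\ge n_0$, each sign fills at least a quarter of the window $(n,n+\lceil\sqrt n\rceil]$. Hoeffding's inequality gives $\Pr(n_0>x)=O(e^{-\Omega(\sqrt x)})$. Put $n_1=\lceil3n_0e^{8|Z|}\rceil$. Its tenth moment is bounded by the Cauchy-Schwarz inequality.

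Suppose $Z\ge0$, the other case being symmetric. Call $n>n_0$ *usable* if $\xi_n=-1$. Start with remainder $Z$ and scan the usable $n\le N$ in increasing order. Take $n$, subtracting $1/n$, whenever the remainder is at least $1/n$.

In a window $(x,x']$, the usable reciprocals sum to at least $(x'-x)/(8x)\ge\frac18\ln(x'/x)$. Over $(n_0,n_1]$ they thus sum to at least $\frac18\ln(n_1/(2n_0))>Z$. Hence some usable index at most $n_1$ is skipped.

From then on, the remainder after scanning $n$ is below $1/n$. This is clear after a skip. If the next usable index $n'\le n+2\sqrt n\le2n$ is taken, the remainder falls below
$$1/n-1/n'\le\min\{1/n',\,3(n')^{-3/2}\}.$$
So the invariant persists, and the next index taken exceeds $(n')^{5/4}$. Only $O(\log\log N)$ indices are therefore taken after the first skip. The last index scanned exceeds $N/2$, which gives the error bound. ∎

**Proof of Lemma 3.** Let $X$ have $n$ columns and put $a=w^\top X$. By (3), with probability $1-O(\delta)$ the entries of $a$ are pairwise at least $\delta^2$ apart. Fix such an $a$. We may assume $\|a\|_\infty\le\ln(1/\delta)+2$.

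The numbers $y_u=e^{-a_u}$ are $O(1/\delta)$ and pairwise $\Omega(\delta^3)$ apart. Define
$$Q(y)=\sum_u\alpha_u\prod_{v\ne u}(y+y_v).$$
Evaluating at $-y_u$ for an index with $|\alpha_u|\ge n^{-1/2}$ shows that some coefficient of $Q$ has magnitude at least $\delta^{O(1)}$. Moreover,
$$\langle\sigma(a+\beta\mathbf 1),\alpha\rangle=\frac{e^\beta}{\prod_u(e^\beta+y_u)}\,f(\beta).\tag{4}$$
For Sigmoid, $f(\beta)=Q(e^\beta)$. For SiLU, $f(\beta)=\beta Q(e^\beta)+Q_1(e^\beta)$ with $\deg Q_1<n$. The prefactor is at least $\delta^{O(1)}$ on $[-2,2]$.

Thus $f$ lies in the space $V$ with basis $\{e^{j\beta},\beta e^{j\beta}:0\le j<n\}$, and one of its coefficients has magnitude at least $\delta^{O(1)}$. A nonzero member of $V$ has fewer than $2n$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V, Problem 75). Hence the divided-difference map
$$f\mapsto(f[\beta_1],f[\beta_1,\beta_2],\dots,f[\beta_1,\dots,\beta_{2n}])$$
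is invertible on $V$ for all $\beta_j\in[-2,2]$, distinct or not. By compactness, its inverse is uniformly bounded.

If $|f|\le\varepsilon$ at $2n$ points pairwise at least $\delta$ apart, all coefficients of $f$ are therefore $O(\varepsilon\delta^{-2n})$. For large $C_0$, it follows that the subset of $[-2,2]$ on which (4) has magnitude at most $5\delta^{C_0}$ contains no $2n$ such points. It is covered by $2n$ intervals of radius $\delta$, and (3) applied to $\beta$ completes the proof. ∎

**Proof of Proposition 1.** Put $\gamma=C_0^{-L}/160$, $\delta_0=2^{-16\gamma s}$ and $\delta_i=\delta_{i-1}^{C_0}$, so that $\delta_L=2^{-s/10}$. We take $s_0$ large.

*Sketches.* A *sketch* consists of a set $M\in\mathcal M$ and, for each layer, a set $U^i$ of $\lceil m/s\rceil$ rows together with prescribed outputs $Y^i$ for them. The entries of $Y^i$ lie in $2^{-s}\mathbb Z$, and $\|Y^i\|_F\le Cs\sqrt m$ for a suitable constant $C$. Since $Y^i$ has $\Theta(m/s)$ entries, a volume bound gives $(2^ss)^{O(m/s)}=2^{O(m)}$ choices for it. There are thus at most $2^{\gamma sm+O(m)}$ sketches.

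A sketch defines a surrogate network, whose matrices we mark with tildes. In it, the bits in $M$ are flipped, rounding is omitted, and the rows $U^i$ of $\tilde H^i$ are overwritten by $Y^i$. Call a row $r\notin U^i$ *tame* if $\|\tilde P^i_r\|_\infty\le\ln(1/\delta_0)$.

*Surrogates are well conditioned.* Fix a sketch. Its flipped parameters are still independent and uniform. Condition on the layers before $i$, and suppose that $i=1$ or $\operatorname{smin}\tilde H^{i-1}\ge2\delta_{i-1}\sqrt m$. Then the columns of $\lambda_i\tilde X^i$ are pairwise at least $\delta_{i-1}$ apart.

Say that layer $i$ *fails* if this supposition holds, the layer has at least $m/2$ tame rows, and $\operatorname{smin}\tilde H^i<2\delta_i\sqrt m$. In that case, some unit vector $\alpha$ has $|\langle\tilde H^i_r,\alpha\rangle|\le4\delta_i$ on at least $m/4$ tame rows.

Tame rows of $\tilde H^i$ have norm at most $1/\delta_i$. After weakening the bound to $5\delta_i$, we may therefore take $\alpha$ from a $\delta_i^2$-net of the sphere, of size $2^{O(s)}$. By Lemma 3 and the independence of the rows, failure has probability at most
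$$2^{O(s)}\,2^m\,O(\delta_0)^{m/4}=2^{-4\gamma sm+O(m)}.$$
Hence, with probability $1-O(2^{-m})$, the event $\mathcal E$ holds and no layer fails for any sketch. Assume this from now on.

*Every attack is close to a surrogate.* Given $F$ as in the statement, let $M\in\mathcal M$ be an $s$-core. Let $U^i$ consist of the rows of layer $i$ that receive the most flips, so every other row receives at most $s^2$. Let $Y^i$ be the attacked outputs of these rows, rounded to multiples of $2^{-s}$. By condition 2, this is a sketch.

Outside $U^i$, each entry of $P^i-(\lambda_i\tilde W^iX^i+\tilde\beta^i\mathbf 1)$ has magnitude at most $4s^22^{-s/3}$. Also, $X^1=\tilde X^1$, and $\lambda_i\tilde W^i$ has operator norm $O(\sqrt s)$ for $i\ge2$. Therefore
$$\|H^i-\tilde H^i\|\le O(\sqrt s)\,\|H^{i-1}-\tilde H^{i-1}\|+O(s^22^{-s/3}).$$
The same bound holds for $P^i-\tilde P^i$ restricted to the rows outside $U^i$. By induction, both errors are at most $2^{-s/4}$.

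By condition 2, at most $m/25$ rows have $\|P^i_r\|_\infty>5\gamma s$. At most $2^{-s/2}m$ rows outside $U^i$ have $\|P^i_r-\tilde P^i_r\|_\infty>1$. Since $\ln(1/\delta_0)\ge11\gamma s$, every layer has at least $m/2$ tame rows. No layer fails, so induction gives $\operatorname{smin}\tilde H^L\ge2\delta_L\sqrt m$. Finally,
$$\operatorname{smin}H^L\ge(2\cdot2^{-s/10}-2^{-s/4})\sqrt m>0.\qquad∎$$

**Proof of Theorem 1 (Lower Bounds).** Let $|F|\le Km$, and let $c>0$ be a sufficiently small constant.

*(i) High precision.* Take $s=b$ and let $\mathcal M$ contain all sets of at most $Km$ bits. Then $|\mathcal M|\le m^{3Km}$, and $F$ is its own core. By (2), Proposition 1 applies to Sigmoid if $1\le K\le cb/\log m$. It applies to SiLU if in addition $K\le cb^{2/(L-1)}$. If these ranges are empty, the bounds in (ii) and (iii) are stronger anyway.

*(ii) Sigmoid.* Take $s=\min\{b,\lfloor\log m\rfloor\}$ and $K=cs$. Every flip in $W^2,\dots,W^L$ has effect $O(m^{-1/2})\le2^{-s/3}$. Hence the flips at positions below $s$ in $W^1$ and in the biases form an $s$-core.

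This core is a set of at most $csm$ among $O(sm)$ fixed bits. There are at most $O(1/c)^{csm}\le2^{\gamma sm}$ such sets, and (2) gives condition 2. Together with (i), this proves the lower bound in (b).

*(iii) SiLU.* Put $S=\sqrt{\log m}\le b$ and $K=c\log S$. Let $s$ range over the powers of two in $[\sqrt S,S]$, of which there are at least $\frac13\log S$. By (2), conditions 1 and 2 hold for all of them.

For $i\ge2$, rank the rows of the attacked $X^i$ by decreasing maximum norm. By (2), the row $a$ of rank $\rho$ satisfies $\lambda_i\|X^i_a\|_\infty=O(K^L\rho^{-1/2})$. Give the bit at position $j$ of $W^i_{ra}$ the *level* $1+j+\lfloor\log\rho\rfloor$. Bits of $W^1$ and of the biases get level $1+j$.

A flip of level $\ell$ has effect $O(K^L2^{-\ell/2})$. So the set $M_s$ of flips of level at most $s$ is an $s$-core. Summing a geometric series for each flip gives
$$\sum_s\frac1s\sum_{f\in M_s}\operatorname{level}(f)\le2|F|.$$
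For some $s$, the total level of $M_s$ is thus at most $6csm$.

We now count all sets that can arise in this way. The first $2^s$ rows of all the rankings can be specified in at most $m^{L2^s}\le2^m$ ways. They determine the bits of each level $\ell\le s$, and there are $O(m2^\ell)$ of these. The number of sets of such bits with total level at most $6csm$ is at most
$$4^{6csm}\prod_f\big(1+4^{-\operatorname{level}(f)}\big)\le2^{12csm+O(m)}.$$
For each $s$, this defines a family of size at most $2^{\gamma sm}$ that does not depend on the parameters. Applying Proposition 1 to each $s$ gives $R=\Omega(m\log\log m)$. Together with (i), this proves the lower bound in (c).

*(iv) ReLU.* We show inductively that the unattacked network has $\operatorname{smin}H^i=\Omega(\sqrt m)$ w.h.p. Condition on the earlier layers. We may assume that the columns of $X=\lambda_iX^i$ have norms $O(1)$ and pairwise distances $\Omega(1)$.

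Let $w$ be a row of $W^i$. Add noise to its magnitudes as in the proof of (3), obtaining $\bar w$ uniform on a centered cube. The set $E=\{x:\|x^\top X\|_\infty\le1/2\}$ is symmetric and convex, so $\Pr(\bar w\in E)\ge\Pr(\bar w\in E+y)$ for all $y$ (Anderson, 1955).

By Chebyshev's inequality, $O(1)$ translates of $E$ contain $\bar w$ with total probability at least $1/2$. Hence $\Pr(\bar w\in E)=\Omega(1)$. Also, $(\bar w-w)^\top X$ has second moment $O(4^{-b})$. Using (3), we conclude that with probability $\Omega(1)$ the entries of $a=w^\top X$ lie in $[-1,1]$ and are pairwise $\Omega(1)$ apart.

For such $a$ and any unit vector $\alpha$, the function $\beta\mapsto\langle\sigma(a+\beta\mathbf 1),\alpha\rangle$ has a slope jump of magnitude $\Omega(1)$ in $[-1,1]$, between linear pieces of length $\Omega(1)$. Its magnitude is therefore $\Omega(1)$ on a subinterval of $(-2,2)$ of length $\Omega(1)$.

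Consequently, the vector $\sigma(P^i_r)$, replaced by zero when $\|P^i_r\|_\infty>3$, has a second-moment matrix with least eigenvalue $\Omega(1)$. These vectors are bounded, independent over $r$, and of fixed dimension. Hoeffding's inequality completes the induction, since rounding errors are $o(1)$.

On $\mathcal E$, an attack with $K\le1$ changes each $H^i$ by $O(\sqrt K+2^{-b})$ in the norm $\|\cdot\|$. For $K=c$, the rank stays full. ∎

**Proof of Theorem 1 (Upper Bounds).** We start from the two attacks of Kummer et al. (2025). Clearing $W^1$ makes any network label-blind with at most $gmb$ flips. For ReLU, making all signs in the first layer negative does so with at most $(g+1)m$ flips. This proves (a).

Overwriting the leading $s$ bits of a parameter costs at most $s$ flips and *sets* it to any desired value in $(-2,2)$, up to $O(2^{-s})$.

Fix $w\in(0,1)^g$ such that the positive entries of $a=w^\top A^1$ are distinct. For Sigmoid and SiLU, (4) shows that no $\alpha\ne0$ is orthogonal to all vectors $\sigma(a+\beta\mathbf 1)$ with $|\beta|<1$. Choose a basis $\phi_1,\dots,\phi_q$ of $\mathbb R^q$ among these vectors.

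*Sigmoid.* Let $s=\lceil3q\log m\rceil$. If $b<s$, clear $W^1$. Otherwise we set all first-layer parameters using $s$ bits each, with targets chosen as follows.

All odd Taylor coefficients of Sigmoid at zero are nonzero. Hence, near zero,
$$\psi(x):=\sigma(xa)-\tfrac12\mathbf 1=\sum_{n\ge1}x^{2n-1}v_n,$$
where $v_n$ is a nonzero multiple of $(a_u^{2n-1})_u$. By the Vandermonde determinant, $v_1,\dots,v_q$ form a basis.

Write $\sum_{p=1}^q\psi(x_p/m)$ in this basis and multiply coordinate $n$ by $m^{2n-1}$. The resulting map converges locally in $C^1$ to $(\sum_px_p^{2n-1})_{n\le q}$, whose Jacobian at $(1,\dots,q)$ is invertible. By the inverse function theorem, applied uniformly in $m$, the sums
$$\sum_{p=1}^q\big(\psi(x_p/m)+\psi(-p/m)\big),\qquad x_p=O(1),$$
cover a centered cube of radius $\Omega(m^{1-2q})$.

Groups of $d=2q$ neurons, with weights $x_pw/m$ and $-pw/m$ and zero biases, therefore realize a table of scale $\mu=m^{-2q}$. The errors from setting and rounding are $O(m^{-3q})\le\mu\eta^2$. Each table neuron has output $\frac12\mathbf 1+O(1/m)$.

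Set $q$ further neurons to output $\phi_1,\dots,\phi_q$, and set all remaining first-layer parameters to zero. The neurons other than these $q$ contribute a constant vector plus $O(m^{-9/10})$ to each row of $W^2H^1$. Suitable real weights of size $o(1)$ on the $q$ neurons cancel the second term. Setting these weights with $s$ bits leaves an error $O(m^{-3q})\le\mu/2$.

This has cost $O(m\log m)$ flips, and Lemma 1 completes the attack.

*SiLU.* Let $\kappa=1/\log m$, and let $x_*\approx-1.278$ be the minimizer of SiLU. Then $|\sigma(x)-\sigma(x_*)|=O((x-x_*)^2)$ on $\mathbb R$. The attack has three steps.

*Step 1: quiet the second layer.* Use $\lceil\log\log m\rceil\le b$ bits per parameter. For each $p\le q$, set a block of $\lfloor\kappa m\rfloor$ first-layer neurons to output $\phi_p+O(\kappa)$. Set the other first-layer neurons to output $O(\kappa)$, and set all biases in layer 2 to $x_*+O(\kappa)$. This costs $O(m\log\log m)$ flips and gives $\|H^1\|^2=O(\kappa)$.

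These changes are independent of $W^2$. Conditionally on them, the rows of $P^2$ are independent, and the entries are subgaussian with mean $x_*+O(\kappa)$ and variance proxy $O(\kappa)$. By a union bound, w.h.p. all entries are $O(1)$. By Chebyshev's inequality, w.h.p. the average of $(P^2_{ru}-x_*)^4$ is $O(\kappa^2)$.

Let $B$ be $H^2$ with $\sigma(x_*)$ subtracted from every entry. Then $\|B\|=O(\kappa)$.

*Step 2: build large outputs.* A flip at position 1 moves a weight by $\pm1$. W.h.p., in every row of $W^2$ and every block, each direction is available for at least a third of the weights. Such a flip adds $\pm m^{-1/2}(\phi_p+O(\kappa))$ to $P^2_r$.

Let $\nu=c\kappa$ for a small constant $c>0$, and let $v\in[0,\nu]^q$. Write $\sqrt m(\sqrt m\,v-P^2_r)$ in the basis $(\phi_p)$. While some coordinate has magnitude at least 1, reduce it with an unused flip from the corresponding block. Each flip lowers the $\ell_1$ norm of the coordinates by at least $1-O(\kappa)$.

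The process stops after $O(m\|v\|_\infty+\sqrt m)\le\kappa m/4$ flips, so enough flips are available. Since $\sigma(x)=x+O(1)$ for $x\ge-1$, we have *programmed* the neuron to satisfy
$$m^{-1/2}H^2_r=v+O(m^{-1/2}).$$

Put $N=\lceil m^{1/5}\rceil$ and $\mu=\nu m^{-1/10}$. For each $u\le q$ and $n\le N$, program one neuron $(u,n)$ with $v=\nu e_u/n$. On other neurons, draw a layout with $d=1$ and program the neuron of index $y$ with $v=\mu(\mathbf 1+y)$. Since $m^{-1/2}=o(\mu\eta^2)$, this is a table of scale $\mu$.

The cost is $O(m\nu\log N+m\mu T+N\sqrt m)=O(m)$. The quantity $\|B\|^2$ grows by at most
$$O\Big(\nu^2\sum_n n^{-2}+T\mu^2+N/m\Big)=O(\kappa^2).$$

*Step 3: cancel in the third layer.* Nothing so far depends on $W^3$. Conditionally on the first two steps, the entries of $Z=\nu^{-1}m^{-1/2}W^3B$ are therefore centered and subgaussian with variance proxy $O(1)$. Row $r$ of $\nu^{-1}m^{-1/2}W^3H^2$ equals $Z_r$ plus a constant vector.

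Flipping position 1 of the weight from neuron $(u,n)$ adds
$$\xi_ne_u/n+O(m^{-1/2}\log m)$$
to this row. For fixed $r$ and $u$, the signs $\xi_n$ are independent and uniform. Extend them to an infinite sequence and apply Lemma 2 to $Z_{ru}$.

By Markov's inequality, each $n_1$ exceeds $N$ with probability $O(m^{-2})$. Also by Markov's inequality, w.h.p. the $qm$ values of $n_1$ sum to at most $m\log\log m$. Hence $O(m\log\log m)$ flips bring every row of $m^{-1/2}W^3H^2$ within
$$\nu\big(2/N+O(Nm^{-1/2}\log m)\big)=o(\mu)$$
of a constant vector. The table's columns are untouched, so Lemma 1 completes the attack. ∎

**Proof of Corollary 1.** For $\sqrt{\log m}\le b=O(\log m)$, we have $b/\log m=O(1)$ and $\log\log m=\Theta(\log b)$. Substitute these into Theorem 1. ∎

**Proof of Corollaries 2 and 3.** Clearing $W^1$ gives both upper bounds. For the lower bounds we repeat part (ii) of the lower-bound proof, where now $s=\Theta(b)$. That argument needs only two facts: flips in $W^2,\dots,W^L$ have effect at most $m^{-1/3}$, and $\|P^i\|=O(\sqrt K)$.

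In the unattacked network, $\|X^i\|=O(1)$ w.h.p. Hoeffding's inequality, applied layer by layer, then shows that w.h.p. all activations are $O(\sqrt{\log m})$.

If only one layer is attacked, its input is intact. Flips in $W^2,\dots,W^L$ thus have effect $O(\sqrt{(\log m)/m})$. At most one operator norm grows, so $\|P^i\|=O(\sqrt K)$. This proves Corollary 2.

The same bound on the activations shows that the unattacked network never reaches the cap $b$. Proposition 1 remains valid with the cap, because Lemma 3 is applied only to tame rows, whose pre-activations are below $b$. With the cap, flips in $W^2,\dots,W^L$ have effect $O(b/\sqrt m)$.

In each layer $i\ge2$, at most $Km^{3/4}$ rows receive more than $m^{1/4}$ flips. They contribute $O(Kb^2m^{-1/4})=o(1)$ to $\|H^i\|^2$. In every other row, weight flips shift the pre-activation by $O(bm^{-1/4})$.

On $\mathcal E$, it follows that $\|H^i\|=O(1+\|H^{i-1}\|)=O(1)$, and hence $\|P^i\|=O(\sqrt K)$. This proves Corollary 3. ∎
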